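\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EO}{\mathrm{EO}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\one}{\mathbf 1}

\title{The Price of Equal Opportunity with Repeatable Noisy Tests}
\author{Claude}
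\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a scarce resource is allocated by predicted risk and one group is predicted less well than another, equal opportunity can have an unbounded price. The usual reply is that the decision maker should collect more information. We determine what this achieves when the information comes from a known noisy test that can be repeated, with results that are independent given the outcome, and budgets are met in expectation.

For every calibrated predictor and every such test, we characterize the true positive rates that adaptive policies can attain. Let $c$ be the capacity, $b$ the number of tests per individual, and $\kappa$ the Lorden number of the test. The attainable rates are described by two explicit convex constraints, up to a relative error $O(\delta\log(1/\delta))$ when $\delta=c/(\kappa b)$ is small. For all budgets, the noisy test is equivalent to a perfect test of cost $1/\kappa$, up to a factor $e/(e-1)$ in one direction and $2$ in the other. The second factor tends to $e/(e-1)$ when all risks are small, and $e/(e-1)$ is optimal in both directions.

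It follows that with a common test and base rate $\mu$, the worst-case price of equal opportunity is $\Theta(\max\{1,\min\{1,c/\mu\}/(c+\kappa b)\})$. When $\mu$ and $c/\mu$ tend to zero, it tends to $1$ exactly when there are at least $(1-o(1))/(\mu\kappa)$ tests per unit of capacity. Up to a constant, the lower bound on the price extends to dependent and non-repeatable measurements.
\end{abstract}

\section{Introduction}
Risk predictors are often used to decide who receives a resource that is available to very few people, such as a specialist appointment or a seat in a selective program. The quality of the prediction is rarely the same in all populations. If one group has detailed records and another does not, nearly all of the individuals who can be recognized as high-risk may belong to the first group, even when the need is equally common in both.

Equal opportunity \cite{HPS16} responds to such an information gap by requiring the same true positive rate in every group. Bachmat and Livni Navon \cite{BL26} showed that under a strict capacity limit this can be very costly. Almost all of the resource goes to the group in which it cannot be targeted, and the price of fairness is unbounded. They therefore proposed two weaker requirements, proportional fairness and achievable equal opportunity, and bounded their price.

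That analysis keeps the information fixed. However, one of the original arguments for equal opportunity is that it pushes the decision maker to learn more about the group that is predicted poorly \cite{HPS16}, and collecting data is a commonly recommended remedy for unequal error rates \cite{CJS18,NBGP19,CGGG20}. A clinic can order a cheap blood test before it books a specialist, and a school can hold short examinations before it fills a program. Such tests are noisy, and they can be used adaptively, with further tests for those whose first results are promising.

This leads to the question we study. Given an information gap, a capacity and a test, how much testing does it take to make equal opportunity affordable? A useful answer has to cover every adaptive policy and every predictor, since the difficult cases are those in which risks vary over many orders of magnitude.

\subsection{Our contributions}
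We add a testing budget to the model of \cite{BL26}. The decision maker has a calibrated predictor, a capacity $c$ and a budget of $b$ tests per individual, where both limits hold in expectation. Except in Section \ref{sec:dependent}, a test has finitely many possible results with known distributions, it can be repeated, and its results are independent given the features and the outcome. Different individuals may have different tests.

\paragraph{Bounding the cost of a single individual}
In Section \ref{sec:single} we associate with each test a number $\kappa$, introduced by Lorden \cite{Lor77}, and a convex function $\Gamma$ with $t\le\Gamma(t)\le\ln\frac1{1-t}$. We prove that a procedure with true positive rate $T$ and false positive rate $F$, which tests a negative individual $N_0$ times on average, satisfies
\[
\Gamma\big((1-e^{-z})T\big)\le\kappa N_0+zF\qquad\text{for all }z\ge0 .
\]
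We also give a procedure that matches this bound when $F$ is small. Neither bound has an error term that depends on the test.

\paragraph{Characterizing the attainable allocations}
Section \ref{sec:char} contains our two main theorems. They describe the true positive rate of each type of individual separately, so they apply to equal opportunity, max-min fairness and proportional fairness alike. Theorem \ref{thm:exact} describes the attainable rates by two explicit constraints. Its relative error is $2\delta\ln(e/\delta)$ when $\delta=c/(\kappa b)\le 1/10$, where $\kappa$ refers to the weakest test in use. Theorem \ref{thm:linear} covers all budgets. It shows that a noisy test is equivalent to a perfect test of cost $1/\kappa$, up to a factor $e/(e-1)$ in one direction and $2$ in the other. The second factor tends to $e/(e-1)$ when all risks are small, and $e/(e-1)$ is optimal in both directions.

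\paragraph{Finding the price of fairness}
In Section \ref{sec:price} we show that when all individuals have the same test, the worst-case price of equal opportunity at base rate $\mu$ is within absolute constants of
\[
\max\left\{1,\frac{\min\{1,c/\mu\}}{c+\kappa b}\right\}.
\]
We also find it up to a factor $1+o(1)$ as $\delta\to0$. When $\mu$ and $c/\mu$ tend to zero, $(1\pm o(1))/(\mu\kappa)$ tests per unit of capacity are necessary and sufficient for the price to tend to $1$. For example, at base rate $1\%$ and capacity $0.1\%$, the price without tests can be $90$ or more. With $0.22$ tests per individual, each correct with probability $0.8$, it is at most $1.13$ in every such population.

\paragraph{Considering other ways to collect information}
In Section \ref{sec:other} we show that the lower bound on the price holds, up to a constant, for dependent and non-repeatable measurements with bounded information per unit of cost. We also show that tests have to be directed at individuals. If all members of a group must be tested equally often, then for every test with a bounded likelihood ratio there are instances in which a bounded price forces one of two identical groups to receive a vanishing share.

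\subsection{Related works}
The model without tests, and the true positive count as the utility, are from \cite{BL26}. Cai et al.\ \cite{CGGG20} study fair allocation with one optional screening step per individual, and compute optimal policies by linear programming. Noriega-Campero et al.\ \cite{NBGP19} acquire features adaptively in order to equalize error rates. Cohen et al.\ \cite{CLM20} analyze repeated tests of job candidates when the noise differs between groups. Cortes-Gomez et al.\ \cite{CDPW26} characterize optimal allocation when screening reveals the outcome perfectly. Theorem \ref{thm:linear} reduces adaptive noisy screening to a model of that kind. The value of better prediction relative to more capacity is studied in \cite{Per24,FAKP26}.

Our tools come from sequential analysis. The procedure we use is a sequential probability ratio test \cite{Wal45}. Lorden \cite{Lor77} introduced $\kappa$ and used it to solve the one-sided testing problem, in which a positive individual may be tested forever. The function $\Gamma$ is a reformulation of that solution, and we do not claim this limiting case as new. Expressing a stopping problem through the maximum of a random walk goes back to Darling et al.\ \cite{DLT72}, and we use an identity of Spitzer \cite{Spi56}. What we add are non-asymptotic bounds on the gain from false positives and on the cost of testing positives, which hold uniformly over all tests and all prior risks.

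The closest statistical problem is the search for one positive in an unlimited supply of individuals with a common prior. Lai et al.\ \cite{LPXG11} find the optimal procedure, and Malloy et al.\ \cite{MTN13} bound its cost up to constants that depend on the test. They also show that non-adaptive search loses a logarithmic factor. In our setting the priors differ, the supply of promising individuals runs out, and the resource can also be given without a test. The last two features are the sources of the two factors $e/(e-1)$.

\subsection{Open questions and discussion}
Our results show when equal opportunity is affordable and when a weaker requirement, such as those of \cite{BL26}, is called for. The positive results rely on the fact that enough repetitions reveal the outcome. If tests only measure a hidden risk, or each can be taken only once, our lower bound still applies but need not be tight. A matching characterization for these cases is open. We also assume that the distributions of the test are known, and it would be interesting to learn them from the outcomes of those who are served. Finally, we count tests as a cost to the decision maker. They are also a burden on the individuals, and one may want this burden to be shared fairly.

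\section{Preliminaries and notations}
A population is a distribution $\cD$ over $\cX\times\{0,1\}$, where $x\in\cX$ is the type of an individual and $y$ is the unknown outcome. We take $\cX$ to be finite, and none of our bounds depends on its size. We write $p(x)=\Pr[y=1|x]$ for the risk and $\mu=\E[y]\in(0,1)$ for the base rate. The set $\cX$ is partitioned into groups $S_1,\ldots,S_m$, each containing positive individuals, and $g(x)$ is the group of $x$. A predictor that is calibrated within groups fits this model if we take the type to be the pair of its prediction and the group.

\begin{definition}
A \emph{test} is a pair $(P,Q)$ of distinct distributions on a finite set $\Omega$. Each type $x$ has a test $(P_x,Q_x)$. Given $x$ and $y$, the results of repeated tests are independent, with distribution $P_x$ if $y=1$ and $Q_x$ if $y=0$.
\end{definition}

\begin{definition}
A \emph{procedure} tests one individual repeatedly. Using the results so far and independent randomness, it decides when to stop, possibly before the first test, and whether to serve the individual. We denote by $T$ and $F$ its probabilities of serving when $y=1$ and when $y=0$. We denote by $N_1$ and $N_0$ the corresponding expected numbers of tests, which must be finite.
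\end{definition}

\begin{definition}
A \emph{policy} assigns a procedure to every type. It is feasible for capacity $c>0$ and budget $b\ge0$ if
\[
\E[pT+(1-p)F]\le c\qquad\text{and}\qquad \E[pN_1+(1-p)N_0]\le b,
\]
where all quantities are functions of $x\sim\cD$. The function $T:\cX\to[0,1]$ is the \emph{profile} of the policy, and $\cT(c,b)$ is the set of profiles of feasible policies.
\end{definition}
There is no reason to test or serve a type with $p(x)=0$, so all profiles in this paper are taken to be zero on such types. For $b=0$ a profile is an allocation $f$ with $\E[f]\le c$, as in \cite{BL26}.

\subsection{Fairness and its price}
The true positive count of a profile is $\E[pT]$, and the utility of group $i$ is $u_i=\E[pT|x\in S_i]$.

\begin{definition}[Equal opportunity \cite{HPS16}]
A profile $T$ satisfies equal opportunity if $\E[T(x)|x\in S_i,y=1]$ is the same for all $i\in[m]$.
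\end{definition}

\begin{definition}
Let $\OPT(c,b)$ be the supremum of $\E[pT]$ over $\cT(c,b)$, and let $\EO(c,b)$ be the supremum over the profiles in $\cT(c,b)$ that satisfy equal opportunity. The \emph{price of equal opportunity} is $\OPT(c,b)/\EO(c,b)$.
\end{definition}
The unconstrained policy thus has the same testing budget as the fair one. Requiring the capacity to be fully used would not change either value, because a uniform lottery among the unserved preserves equal opportunity.

\section{The cost of a single individual}\label{sec:single}
In this section we fix one test $(P,Q)$ and ask how many tests are needed to serve a positive individual with a given probability. The answer involves a number and a function.

\begin{definition}[Lorden number \cite{Lor77}]
Let $\ov_n=\sum_{\omega\in\Omega^n}\min\{P^n(\omega),Q^n(\omega)\}$. The Lorden number of the test is
\[
\kappa=\exp\Big(-\sum_{n\ge1}\frac{\ov_n}{n}\Big).
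\]
\end{definition}

\begin{definition}\label{def:gamma}
Draw $\omega_1,\omega_2,\ldots$ independently from $P$, and let $W_n=\prod_{j\le n}Q(\omega_j)/P(\omega_j)$, with $W_0=1$. Set
\[
\eta=\sup_{n\ge1}W_n,\qquad \xi=\sup_{n\ge0}W_n=\max\{1,\eta\}.
\]
Let $q(u)=\inf\{s\ge1:\Pr[\xi\le s]\ge u\}$ be the quantile function of $\xi$. The \emph{cost function} of the test is $\Gamma(t)=\int_0^tq(u)\,du$ for $t\in[0,1]$, where $\Gamma(1)$ may be infinite.
\end{definition}
The variable $\xi$ is the strongest evidence that ever accumulates against a positive individual.

\begin{claim}\label{claim:basic}
Let $\rho=\sum_\omega\sqrt{P(\omega)Q(\omega)}<1$. Then $1-\rho\le\kappa\le1$ and $\kappa=\E[(1-\eta)_+]$. The function $\Gamma$ is increasing and convex, and $t\le\Gamma(t)\le\ln\frac1{1-t}$.
\end{claim}

\begin{example}\label{ex:binary}
A perfect test has $\kappa=1$ and $\Gamma(t)=t$. Consider a binary test that is correct with probability $\alpha\in(1/2,1)$. By the gambler's ruin formula $\Pr[\xi=1]=(2\alpha-1)/\alpha$, so $\Gamma(t)=t$ up to this value of $t$. We have $\eta=(1-\alpha)/\alpha$ with probability $2\alpha-1$, and otherwise $\eta\ge1$. Hence $\kappa=(2\alpha-1)^2/\alpha$, which is $0.45$ for $\alpha=0.8$.
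\end{example}

The next two lemmas show that a true positive rate $t$ costs $\Gamma(t)/\kappa$ tests on a negative individual, and they bound the corrections to this cost.

\begin{lemma}\label{lem:lower}
Every procedure satisfies $\Gamma\big((1-e^{-z})T\big)\le\kappa N_0+zF$ for all $z\ge0$.
\end{lemma}

\begin{lemma}\label{lem:upper}
For every $t\in[0,1)$ and $M>1$ there is a procedure with
\[
T=t,\qquad F\le t/M,\qquad \kappa N_0\le\Gamma(t),\qquad \kappa N_1\le t(1+\ln M).
\]
\end{lemma}
The proofs appear in Appendix \ref{app:single}. Both use a potential function of the likelihood ratio that decreases in expectation by at most $\kappa$ with every test of a negative individual. Along the procedure of Lemma \ref{lem:upper} it decreases by exactly $\kappa$.

We remark that Wald's lower bound \cite{Wal45} uses the divergence $D_{KL}(Q\|P)$ in place of $\kappa$. This divergence can be arbitrarily large while $\kappa\le1$, so it cannot give a characterization that is uniform over tests.

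\section{Characterizing the attainable allocations}\label{sec:char}
We now return to a population. We write $\kappa(x)$, $\xi_x$ and $\Gamma_x$ for the quantities associated with the test of type $x$, and $\kappa_{\min}$, $\kappa_{\max}$ for the extreme values of $\kappa(x)$.

\subsection{When the capacity is small relative to the tests}
Let $\cG(c,b)$ be the set of profiles $f:\cX\to[0,1]$ such that
\begin{align}\label{eq:G}
\E[p(x)f(x)]\le c\qquad\text{and}\qquad
\E\left[\frac{1-p(x)}{\kappa(x)}\,\Gamma_x(f(x))\right]\le b,
\end{align}
with the convention $0\cdot\infty=0$. These constraints charge capacity only for positives, and tests only for negatives.

\begin{theorem}\label{thm:exact}
Consider any population and tests, and suppose that $\delta=c/(\kappa_{\min}b)\le1/10$. Let $\epsilon=2\delta\ln(e/\delta)$. Then
\[
(1-\epsilon)\,\cT(c,b)\subseteq\cG(c,b)\qquad\text{and}\qquad(1-\epsilon)\,\cG(c,b)\subseteq\cT(c,b).
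\]
\end{theorem}
The proof appears in Appendix \ref{app:char}. There is no assumption on the predictor, and the tests enter the error only through $\delta$.

The constraints (\ref{eq:G}) lead to group thresholds, as in the setting without tests. Suppose that $p<1$, fix a weight $\lambda_i>0$ for each group, and set
\[
f(x)=\Pr\left[\xi_x\le\lambda_{g(x)}\,\kappa(x)\,\frac{p(x)}{1-p(x)}\right].
\]
This value maximizes $\lambda_{g(x)}p(x)t-(1-p(x))\Gamma_x(t)/\kappa(x)$ over $t\in[0,1]$. Therefore $f$ has the least testing cost in (\ref{eq:G}) among all profiles with the same group utilities. It corresponds to testing an individual as long as the posterior odds are at least $1/(\lambda_{g(x)}\kappa(x))$. With a common test and equal weights, a group whose prior odds all lie below the threshold is never tested. A testing budget alone therefore need not reduce an information gap.

\subsection{All budgets}
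For general $c$ and $b$ it can be useful to serve individuals after few tests or none. We compare with a model in which paying $1/\kappa(x)$ reveals $y$. There, a fraction $f_0(x)$ of each type is served directly, and a fraction $f_1(x)$ is inspected and served if positive. The resulting set of profiles is
\[
\cL(c,b)=\Big\{f_0+f_1\;:\;f_0,f_1\ge0,\quad f_0+f_1\le1,\quad \E[f_0+pf_1]\le c,\quad \E[f_1/\kappa]\le b\Big\}.
\]

\begin{theorem}\label{thm:linear}
For every population, all tests, and all $c>0$ and $b\ge0$:
\begin{enumerate}
\item $(1-1/e)\,\cT(c,b)\subseteq\cL(c,b)$.
\item $\gamma\,\cL(c,b)\subseteq\cT(c,b)$ for $\gamma=1/2$. If $p(x)\le p_0\le1$ for all $x$, this also holds for
\[
\gamma=\frac{1-1/e}{1+p_0\ln(e/p_0)}.
\]
\end{enumerate}
For every $p_0>0$, each inclusion fails for some instance with $p\le p_0$ if its factor is replaced by a constant larger than $1-1/e$.
\end{theorem}
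The proof appears in Appendix \ref{app:char}. Both theorems multiply the whole profile by one number. They therefore preserve equal opportunity exactly, and they approximate within the same factors the max-min objective $\min_iu_i$ and the proportional fairness objective $\prod_iu_i^{\Pr[x\in S_i]}$ of \cite{BL26}.

When all tests have the same Lorden number, we can remove the tests from the model altogether. Up to constants, each test acts as $\kappa$ additional units of capacity, except that the true positive count can never exceed $c$.

\begin{corollary}\label{cor:capacity}
Suppose that $\kappa(x)=\kappa$ for all $x$, and let $\cC$ be the set of profiles $f$ with $\E[f]\le c+\kappa b$ and $\E[pf]\le c$. Then $\frac14\cC\subseteq\cT(c,b)$ and $(1-1/e)\cT(c,b)\subseteq\cC$. In particular, the price of equal opportunity is within a factor $4e/(e-1)<7$ of
\[
\frac{\min\{c,\OPT(c+\kappa b,0)\}}{\min\{c,\EO(c+\kappa b,0)\}}.
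\]
\end{corollary}

\section{The price of fairness}\label{sec:price}
Groups may differ in what the predictor already knows about them, or in how informative their tests are. We treat these two gaps in turn. The proofs appear in Appendix \ref{app:price}.

\subsection{A gap in the predictor}
Fix one test that is common to all individuals. Let $\Pi(c,b,\mu)$ be the supremum of the price of equal opportunity over all populations with base rate $\mu$ and all partitions into groups. Let $G(v)=\max\{t\in[0,1]:\Gamma(t)\le v\}$. By Claim \ref{claim:basic} we have $1-e^{-v}\le G(v)\le v$.

\begin{theorem}\label{thm:price}
Let $r=\min\{1,c/\mu\}$. For every common test:
\begin{enumerate}
\item For all $c>0$ and $b\ge0$,
\[
\frac R7\le\Pi(c,b,\mu)\le4R,\qquad\text{where }R=\max\left\{1,\frac r{c+\kappa b}\right\}.
\]
The lower bound holds already for two groups of equal size and equal base rate.
\item If $\delta=c/(\kappa b)\le1/10$ and $\epsilon=2\delta\ln(e/\delta)$, then
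\[
(1-\epsilon)R^*\le\Pi(c,b,\mu)\le\frac{R^*}{1-\epsilon},\qquad\text{where }R^*=\max\left\{1,\frac r{G(\kappa b/(1-\mu))}\right\}.
\]
For two groups of equal base rate, the lower bound holds with an additional factor $1-r$.
\end{enumerate}
\end{theorem}
The policies that give the upper bounds apply one procedure to everybody. They use neither the predictor nor the groups, so they satisfy equal opportunity for all partitions at once.

\begin{corollary}\label{cor:threshold}
Consider a common test and a sequence of parameters with $\mu\to0$ and $c/\mu\to0$, and let $\beta=\mu\kappa b/c$. If $\beta\to0$ then $\Pi\to\infty$. If $\beta$ is bounded away from zero then $\Pi=(1+o(1))\max\{1,1/\beta\}$. In particular, $\Pi\to1$ if and only if $\liminf\beta\ge1$.
\end{corollary}
For a fixed test, the threshold $b=c/(\mu\kappa)$ is a vanishing number of tests per individual, although it is a large number of tests per individual served.

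\begin{example}
Let $\mu=0.01$ and $c=0.001$. Suppose that the outcome is known in a group forming a tenth of the population, that nothing is known about the rest, and that the base rates are equal. Then $\OPT(c,0)=c$ and $\EO(c,0)\le\mu c/0.9$, so the price is at least $90$. Now add the test of Example \ref{ex:binary} with $\alpha=0.8$ and $b=0.22$. We get $R^*=1$ and $\delta=1/99$, so $\Pi\le1.13$.
\end{example}

\subsection{A gap in the tests}
If the groups differ only in their tests, the price is bounded for all budgets.

\begin{theorem}\label{thm:unequal}
Suppose that $p(x)=\mu$ for all $x$, and let $H=\kappa_{\max}\E[1/\kappa(x)]$. For all $c$, $b$ and $\mu$, the price of equal opportunity is at most $\frac{2e}{e-1}H$. If every group consists of a single type, the supremum of the price over $c$, $b$ and $\mu$ is at least $H$.
\end{theorem}

\section{Other ways to collect information}\label{sec:other}
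\subsection{Dependent and non-repeatable measurements}\label{sec:dependent}
We now allow a procedure to choose in each step among any available measurements. A measurement has a cost $d>0$ and finitely many possible results. Given the type and the history, its result has some distribution $P$ if $y=1$ and $Q$ if $y=0$. The available measurements, their costs and their distributions may all depend on the history. This includes features that can be observed only once, correlated tests, and tests of a hidden risk. Procedures must stop almost surely and have finite expected cost under both outcomes, and $b$ now bounds the expected cost.

\begin{theorem}\label{thm:dependent}
Let $\bar\kappa(x)>0$, and suppose that every measurement available for type $x$, after every history, satisfies
\[
1-\sum_\omega\sqrt{P(\omega)Q(\omega)}\le\bar\kappa(x)\,d .
\]
Then the profile $T$ of every feasible policy satisfies $T/8\in\cL(c,b)$, where $\cL$ is defined with $\bar\kappa$ in place of $\kappa$. If $\bar\kappa$ is constant, then in the population used for the lower bound in part 1 of Theorem \ref{thm:price}, the price of equal opportunity is at least $r/(32(c+\bar\kappa b))$.
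\end{theorem}
The proof appears in Appendix \ref{app:other}. With another constant, it could also be derived from the subadditivity of the squared Hellinger distance \cite{Jay09}. By Claim \ref{claim:basic}, the assumption holds if every measurement has Lorden number at most $\bar\kappa(x)d$.

\subsection{Collecting the same information from a whole group}
We return to a repeatable test, and call a policy \emph{uniform} if it tests every member of $S_i$ exactly $n_i$ times, for fixed numbers $n_i$. This models a decision about which records to keep for each group. For such policies, even two identical groups cannot both be served well.

\begin{claim}\label{claim:uniform}
Let $(P,Q)$ be a common test whose largest likelihood ratio $L=P(\omega^*)/Q(\omega^*)$ is finite. Let $n\ge1$, and consider two groups of equal size with constant risk $\mu=L^{-2n}$, capacity $c=Q(\omega^*)^{2n}$ and budget $b=n$. For each group there is a feasible uniform policy that gives it true positive rate $T^*=P(\omega^*)^{2n}$. However, the rates $T_1,T_2$ of every feasible uniform policy satisfy
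\[
\frac{T_1}{T^*}\cdot\frac{T_2}{T^*}\le\frac{\mu}{(1-\mu)^2}.
\]
\end{claim}
The proof appears in Appendix \ref{app:other}. Among uniform policies, equal opportunity therefore has price at least $(1-\mu)/(2\sqrt\mu)$. Weakening the definition does not help, since every uniform policy within a constant factor of the best uniform policy gives some group a rate of $O(\mu T^*)$. With adaptive policies and the same parameters, the price of equal opportunity tends to $1$ as $n\to\infty$, by Theorem \ref{thm:price}.

\newpage
\appendix
\section{Proofs of Section \ref{sec:single}}\label{app:single}
We write $\Pr_P,\E_P$ and $\Pr_Q,\E_Q$ for a positive and a negative individual respectively. Let $Z_n=\prod_{j\le n}P(\omega_j)/Q(\omega_j)\in[0,\infty]$ be the likelihood ratio, so that $Z_n=1/W_n$ under $P$. Let $N$ be a stopping time and let $A\subseteq\{N<\infty\}$ be an event that is determined at time $N$. Summing over the sequences of results gives
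\begin{align}\label{eq:change}
\E_Q[Z_N\one_A]=\Pr\nolimits_P[A,\ Z_N<\infty]\le\Pr\nolimits_P[A].
\end{align}
Under $P$, the sequence $W_n$ is a nonnegative supermartingale, so the maximal inequality gives
\begin{align}\label{eq:ville}
\Pr[\xi>s]\le1/s\qquad\text{for all }s\ge1 .
\end{align}
In addition, $\sum_n\E_P[\sqrt{W_n}]=\sum_n\rho^n<\infty$. Hence $W_n\to0$ almost surely, and the supremum that defines $\xi$ is attained.

\begin{proof}[Proof of Claim \ref{claim:basic}]
The function $q$ is nondecreasing, and $1\le q(u)\le1/(1-u)$ by (\ref{eq:ville}). This gives the statements about $\Gamma$. A minimum is at most a geometric mean, so $0\le\ov_n\le\rho^n$ and $1-\rho\le\kappa\le1$.

For the formula for $\kappa$ we use Spitzer's identity \cite{Spi56}. If $Y_0=0,Y_1,Y_2,\ldots$ are the partial sums of i.i.d.\ real random variables with finite support, then as formal power series
\[
\sum_{n\ge0}\zeta^n\,\E\big[e^{\max_{k\le n}Y_k}\big]=\exp\Big(\sum_{n\ge1}\frac{\zeta^n}n\,\E\big[e^{\max\{0,Y_n\}}\big]\Big).
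\]
(The identity is usually stated for characteristic functions. With finite support, each coefficient is an entire function of the exponent.) Let $a_0=1$ and
\[
a_n=\sum_{\omega\in\Omega^n}\ \max_{0\le k\le n}\ Q(\omega_1)\cdots Q(\omega_k)P(\omega_{k+1})\cdots P(\omega_n)\ \le\ n+1 .
\]
If $P$ and $Q$ have full support, then $a_n=\E_P[\max_{k\le n}W_k]$ and $\E_P[\max\{1,W_n\}]=2-\ov_n$. Taking $Y_k=\ln W_k$ gives
\begin{align}\label{eq:spitzer}
(1-\zeta)^2\sum_{n\ge0}a_n\zeta^n=\exp\Big(-\sum_{n\ge1}\frac{\ov_n}{n}\zeta^n\Big).
\end{align}
Every coefficient on both sides is continuous in $(P,Q)$, so (\ref{eq:spitzer}) holds for all tests. Both sides converge for $|\zeta|<1$.

If we restrict the maximum in $a_n$ to $k\ge1$, the factor $Q(\omega_1)$ sums out and we get $a_{n-1}$. Therefore
\[
a_n-a_{n-1}=\E_P\Big[\big(1-\max_{1\le k\le n}W_k\big)_+\Big]\longrightarrow\E[(1-\eta)_+].
\]
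With $a_{-1}=0$, the left side of (\ref{eq:spitzer}) equals $(1-\zeta)\sum_n(a_n-a_{n-1})\zeta^n$, which tends to this limit as $\zeta\uparrow1$. The right side tends to $\kappa$.
\end{proof}

We use the potential $\varphi(\ell)=\E[\min\{\ell,\xi\}]$ for $\ell\ge0$. Since $\xi\ge1$, and by (\ref{eq:ville}),
\begin{align}\label{eq:phi}
\varphi(\ell)=\ell\ \text{ for }\ell\le1,\qquad \varphi(\ell)=1+\int_1^\ell\Pr[\xi>s]\,ds\le1+\ln\ell\ \text{ for }\ell\ge1 .
\end{align}
For $t\in[0,1)$ and $s=q(t)$ we have $\varphi(s)=\int_0^1\min\{s,q(u)\}\,du=\Gamma(t)+s(1-t)$. That is,
\begin{align}\label{eq:legendre}
\Gamma(t)=\varphi(s)-s(1-t).
\end{align}

\begin{claim}\label{claim:drift}
For every $\ell\ge0$ we have $\varphi(\ell)-\E_Q[\varphi(\ell Z_1)]\le\kappa$, with equality if $\ell\ge1$.
\end{claim}
\begin{proof}
We can write $\eta=W_1\xi'$, where $\xi'$ is distributed as $\xi$ and is independent of $W_1$. Hence
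\[
\E_Q[\varphi(\ell Z_1)]=\sum_{\omega\in\Omega}\E\big[\min\{\ell P(\omega),\xi'Q(\omega)\}\big]=\E[\min\{\ell,\eta\}],
\]
where a term with $P(\omega)=0$ or $Q(\omega)=0$ contributes nothing. Since $\xi=\max\{1,\eta\}$,
\[
\varphi(\ell)-\E_Q[\varphi(\ell Z_1)]=\E\big[(\min\{\ell,1\}-\eta)_+\big].
\]
By Claim \ref{claim:basic} this is at most $\kappa$, and it equals $\kappa$ for $\ell\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $N$ be the number of tests, and set $t=(1-e^{-z})T<1$ and $s=q(t)$. By Claim \ref{claim:drift}, the sequence $\varphi(sZ_n)+\kappa n$ is a submartingale under $Q$, so
\[
\kappa\E_Q[N\wedge n]\ge\varphi(s)-\E_Q[\varphi(sZ_{N\wedge n})].
\]
By (\ref{eq:phi}) we have $\varphi(\ell)\le2\sqrt\ell$, and by (\ref{eq:change}) we have $\E_Q[Z_{N\wedge n}]\le1$. Thus the variables $\varphi(sZ_{N\wedge n})$ are bounded in $L^2$, and we can pass to the limit:
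\[
\kappa N_0\ge\varphi(s)-\E_Q[\varphi(sZ_N)].
\]
Next, $\varphi(\ell)\le e^{-z}\ell+z$ for all $\ell\ge0$. For $\ell\le1$ this follows from $1-e^{-z}\le z$, and for $\ell\ge1$ it follows from (\ref{eq:phi}) and $1+\ln(e^{-z}\ell)\le e^{-z}\ell$. We use this bound when the individual is served, and $\varphi(\ell)\le\ell$ otherwise. By (\ref{eq:change}),
\[
\E_Q[\varphi(sZ_N)]\le se^{-z}T+zF+s(1-T)=s(1-t)+zF .
\]
Together with (\ref{eq:legendre}), this gives $\kappa N_0\ge\Gamma(t)-zF$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
For $t=0$ we neither test nor serve. Otherwise let $s=q(t)$, so that $\Pr[\xi<s]\le t\le\Pr[\xi\le s]$.

We first define the time of rejection. Under $P$, the first time $n\ge0$ with $sZ_n\le1$ is infinite with probability $\Pr[\xi<s]$, and the first time with $sZ_n<1$ is infinite with probability $\Pr[\xi\le s]$. Let $\tau$ be one of these two times, chosen by an initial coin so that $\Pr_P[\tau=\infty]=t$. Before time $\tau$ we have $sZ_n\ge1$, and at time $\tau$ we have $\varphi(sZ_\tau)=sZ_\tau$. The equality case of Claim \ref{claim:drift} and the equality in (\ref{eq:change}) give
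\[
\kappa\E_Q[\tau\wedge n]=\varphi(s)-\E_Q[\varphi(sZ_{\tau\wedge n})]\le\varphi(s)-s\Pr\nolimits_P[\tau\le n].
\]
Letting $n\to\infty$ and using (\ref{eq:legendre}), we get $\kappa\E_Q[\tau]\le\Gamma(t)$.

The time of acceptance $\sigma$ is the first $n$ with $Z_n\ge M$. Let $\varphi^*$ be the potential of the reversed test $(Q,P)$, which by definition has the same Lorden number. Before time $\sigma$ we have $MW_n>1$, so Claim \ref{claim:drift} and (\ref{eq:phi}) for the reversed test give
\[
\kappa\E_P[\sigma\wedge n]=\varphi^*(M)-\E_P[\varphi^*(MW_{\sigma\wedge n})]\le1+\ln M .
\]
Hence $\kappa\E_P[\sigma]\le1+\ln M$.

Consider the procedure that stops at time $\tau\wedge\sigma$ and serves if $\sigma<\tau$. Since $\sigma$ is finite under $P$, its true positive rate is some $T'\ge t$. By (\ref{eq:change}) its false positive rate is at most $T'/M$. It tests a negative individual at most $\Gamma(t)/\kappa$ times on average.

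To bound its cost on a positive individual, note that $Z_\tau\le1<M$ when $\tau$ is finite. On the event $\tau<\sigma$, which has probability $1-T'$, the likelihood ratio must still grow by a factor of at least $M$ before time $\sigma$. By the strong Markov property,
\[
\E_P[\sigma]\ge\E_P[\tau\wedge\sigma]+(1-T')\E_P[\sigma],
\]
and so $\kappa\E_P[\tau\wedge\sigma]\le T'(1+\ln M)$. Running this procedure with probability $t/T'$, and otherwise doing nothing, gives all four statements.
\end{proof}

\section{Proofs of Section \ref{sec:char}}\label{app:char}
We omit the argument $x$ when it is clear. Since $\Gamma$ is convex and $\Gamma(0)=0$, we have $\Gamma(\theta t)\le\theta\Gamma(t)$ for all $\theta\in[0,1]$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We note that $\delta<\epsilon<1$. Consider a feasible policy. We apply Lemma \ref{lem:lower} to each type with $z=\ln(1/\delta)$, multiply by $(1-p)/\kappa$ and average:
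\[
\E\left[\frac{1-p}\kappa\,\Gamma\big((1-\delta)T\big)\right]\le\E[(1-p)N_0]+\frac z{\kappa_{\min}}\E[(1-p)F]\le b(1+z\delta).
\]
Hence $\frac{1-\delta}{1+z\delta}T$ satisfies the second constraint in (\ref{eq:G}). It satisfies the first because $\E[pT]\le c$. Since $\frac{1-\delta}{1+z\delta}\ge1-\delta-z\delta\ge1-\epsilon$, we get $(1-\epsilon)T\in\cG(c,b)$.

Conversely, let $f\in\cG(c,b)$. For each type with $p>0$ we use Lemma \ref{lem:upper} with $t=(1-\epsilon)f$ and $M=1/(\delta p)$. The capacity used is at most
\[
\E[pt+\delta pt]\le(1-\epsilon)(1+\delta)c\le c .
\]
To bound the tests, we use $1+\ln M=1+\ln(\delta/p)+2\ln(1/\delta)\le\delta/p+2\ln(1/\delta)$ and $f\le\Gamma(f)$. They give
\[
pf(1+\ln M)\le\delta f+2pf\ln(1/\delta)\le\delta(1-p)\Gamma(f)+pf\big(\delta+2\ln(1/\delta)\big).
\]
Since $\E[pf/\kappa]\le c/\kappa_{\min}=\delta b$, the expected number of tests is at most
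\begin{align*}
(1-\epsilon)\E\left[\frac{(1-p)\Gamma(f)+pf(1+\ln M)}{\kappa}\right]
&\le(1-\epsilon)\,b\,\big(1+\delta+\delta^2+2\delta\ln(1/\delta)\big)\\
&\le(1-\epsilon)(1+\epsilon)b\le b .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
\emph{Part 1.} Given a feasible policy, set
\[
f=(1-1/e)T,\qquad f_1=\min\{f,(1-p)\kappa N_0\},\qquad f_0=f-f_1 .
\]
Then $\E[f_1/\kappa]\le b$. It suffices to show that $f_0+pf_1\le pT+(1-p)F$ for every type. Since $f_0+pf_1=pf+(1-p)f_0$, this is equivalent to
\begin{align}\label{eq:slots}
(1-p)f_0\le pT/e+(1-p)F .
\end{align}
This is clear if $p=1$ or $f_0=0$. Otherwise let $z=1/(1-p)\ge1$. Lemma \ref{lem:lower} and $\Gamma(t)\ge t$ give $(1-p)\kappa N_0\ge\frac{1-e^{-z}}zT-F$. The function $\frac{1-e^{-z}}z=\int_0^1e^{-zu}\,du$ is convex in $z$. At $z=1$ its value is $1-1/e$ and its derivative is $2/e-1>-1/e$. Therefore
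\[
f_0\le F+T\left(1-\frac1e-\frac{1-e^{-z}}z\right)\le F+\frac{z-1}e\,T .
\]
Multiplying by $1-p$ gives (\ref{eq:slots}).

\emph{Part 2.} Let $f=f_0+f_1\in\cL(c,b)$, and consider a type with $f>0$. With probability $f_0/f$ we do not test, and serve with probability $\gamma f$. With probability $f_1/f$ we use Lemma \ref{lem:upper} with $t=\gamma f$ and $M=2/p$. The profile is $\gamma f$. Both values of $\gamma$ are at most $2/3$, so the capacity used by this type is at most
\[
\gamma f_0+\tfrac32\gamma pf_1\le f_0+pf_1 .
\]
Let $\lambda=\ln\frac1{1-\gamma}\ge\gamma$, so that $\Gamma(\gamma f)\le f\Gamma(\gamma)\le\lambda f$. The expected number of tests for this type is at most $Bf_1/\kappa$, where
\[
B=(1-p)\lambda+p\gamma\big(1+\ln(2/p)\big).
\]
It remains to check that $B\le1$. For $\gamma=1/2$ we have $B=\ln2+\frac p2\ln\frac e{2p}\le\ln2+\frac14<1$. For the second value of $\gamma$, let $h=p_0\ln(e/p_0)$. Convexity of $\ln\frac1{1-t}$ gives $\lambda\le1/(1+h)$. Since $p\ln(e/p)$ is increasing on $(0,1]$, we get $B\le\lambda(1+p\ln(2/p))\le\lambda(1+h)\le1$.

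\emph{Optimality in part 1.} We first note that $\kappa\le D_{KL}(Q\|P)$. Indeed, Wald's bound \cite{Wal45} states that every procedure satisfies
\[
N_0\,D_{KL}(Q\|P)\ge F\ln\frac FT+(1-F)\ln\frac{1-F}{1-T}.
\]
We apply it to the procedure of Lemma \ref{lem:upper} with any $t\in(0,1)$ and let $M\to\infty$. This gives $D_{KL}(Q\|P)\,\Gamma(t)/\kappa\ge\ln\frac1{1-t}\ge\Gamma(t)$.

Now take a single type with risk $p$, and the test $P=\Ber(e\theta)$, $Q=\Ber(\theta)$, where $p,\theta\to0$. Then $\kappa\le(e-2+o(1))\theta$. Testing once and serving on the result $1$ gives $T=e\theta$, with $b=1$ and $c=(1+o(1))\theta$. On the other hand, every $f\in\cL(c,b)$ satisfies $f\le c+\kappa b\le(e-1+o(1))\theta=(1-1/e+o(1))T$.

\emph{Optimality in part 2.} Take a single type with risk $p$, and the test $P=\Ber(\theta)$, $Q=\Ber(0)$, where $p,\theta\to0$. Here $\Pr[\xi\ge(1-\theta)^{-n}]=(1-\theta)^n$ for all $n\ge0$. Hence $\Pr[\xi>s]\ge(1-\theta)/s$ for all $s\ge1$, and $\Gamma(t)\ge(1-\theta)\ln\frac1{1-t}$. For $c=p$ and $b=1/\kappa$, the constant profile $1$ is in $\cL(c,b)$. For any feasible policy, Lemma \ref{lem:lower} with $z=1/\sqrt p$ gives
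\[
(1-\theta)\ln\frac1{1-(1-e^{-z})T}\le\frac{1+\sqrt p}{1-p},
\]
so $T\le1-1/e+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:capacity}]
We have $\cL(c,b)\subseteq\cC$ by definition. Given $f\in\cC$, let $\theta=c/(c+\kappa b)$, $f_0=\theta f/2$ and $f_1=(1-\theta)f/2$. Then $\E[f_0+pf_1]\le c/2+c/2$ and $\E[f_1]\le\kappa b$, so $\frac12\cC\subseteq\cL(c,b)$. The two inclusions now follow from Theorem \ref{thm:linear}.

Scaling a profile down preserves equal opportunity. Hence the largest true positive count in $\cC$ is $\min\{c,\OPT(c+\kappa b,0)\}$, and under equal opportunity it is $\min\{c,\EO(c+\kappa b,0)\}$. Each of $\OPT(c,b)$ and $\EO(c,b)$ lies between $1/4$ and $e/(e-1)$ times the corresponding value.
\end{proof}

\section{Proofs of Section \ref{sec:price}}\label{app:price}
\begin{proof}[Proof of Theorem \ref{thm:price}]
We start with the upper bounds. Every population has $\OPT(c,b)\le\min\{c,\mu\}=\mu r$. A policy that applies one procedure to everybody satisfies equal opportunity. Its capacity, number of tests and true positive count are the same as in the population with a single type of risk $\mu$. In that population $\min\{r,c+\kappa b\}\in\cC$, so Corollary \ref{cor:capacity} gives
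\[
\EO(c,b)\ge\tfrac14\,\mu\min\{r,c+\kappa b\}.
\]
Also $\min\{r,G(\kappa b/(1-\mu))\}\in\cG(c,b)$, so under the assumption of part 2, Theorem \ref{thm:exact} gives
\[
\EO(c,b)\ge(1-\epsilon)\,\mu\min\{r,G(\kappa b/(1-\mu))\}.
\]
This proves both upper bounds.

For the lower bounds, recall that the price is always at least $1$. We use two groups. In $S_1$ the outcome is known, that is, $p\in\{0,1\}$. The group $S_2$ consists of a single type $x_2$. A profile $T$ that satisfies equal opportunity then has true positive count $\mu T(x_2)$.

For part 1, let each group have mass $1/2$ and base rate $\mu$. Serving known positives gives $\OPT(c,b)\ge\min\{c,\mu/2\}\ge\mu r/2$. By Corollary \ref{cor:capacity}, every feasible profile has $\frac12(1-1/e)T(x_2)\le c+\kappa b$. The price is therefore at least
\[
\frac{(1-1/e)\,r}{4(c+\kappa b)}\ge\frac r{7(c+\kappa b)} .
\]

For part 2, fix $0<\theta<r$, and let $S_1$ consist of positives only, of total mass $\theta\mu$. Then $\OPT(c,b)\ge\theta\mu$. The negatives in $S_2$ have mass $1-\mu$, so by Theorem \ref{thm:exact} every feasible profile satisfies
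\[
(1-\mu)\,\Gamma\big((1-\epsilon)T(x_2)\big)\le\kappa b .
\]
The price is thus at least $(1-\epsilon)\theta/G(\kappa b/(1-\mu))$, and we let $\theta\uparrow r$.

For equal base rates we may assume that $r<1$, and we let $S_1$ have mass $r$ and base rate $\mu$. Then $\OPT(c,b)=\mu r$, and the negatives in $S_2$ have mass $(1-r)(1-\mu)$. The same argument applies, and it loses at most a factor $1-r$ because convexity of $\Gamma$ implies $G(v/(1-r))\le G(v)/(1-r)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Eventually $r=c/\mu$, so $r/(c+\kappa b)=1/(\mu+\beta)$. If $\beta\to0$, part 1 of Theorem \ref{thm:price} gives $\Pi\to\infty$. If $\beta$ is bounded away from zero, then $\delta=\mu/\beta\to0$ and part 2 gives $\Pi=(1+o(1))R^*$. Let $v=\kappa b/(1-\mu)$, so that $r/v=(1-\mu)/\beta$. From $v/(1+v)\le1-e^{-v}\le G(v)\le v$ we get $r/v\le r/G(v)\le r/v+r$. Hence $R^*=(1+o(1))\max\{1,1/\beta\}$. The last statement follows by passing to subsequences.
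\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unequal}]
Let $T\in\cT(c,b)$, and use Theorem \ref{thm:linear} to write $(1-1/e)T=f_0+f_1\in\cL(c,b)$. Consider the constant functions $f_0'=\E[f_0]$ and $f_1'=\E[f_1]/H$. Since $H\ge1$ and the risk is constant, we have $f_0'+f_1'\le1$ and $\E[f_0'+pf_1']\le c$. In addition,
\[
\E[f_1'/\kappa]=\E[f_1]/\kappa_{\max}\le\E[f_1/\kappa]\le b .
\]
So $f_0'+f_1'\in\cL(c,b)$, and the constant profile $\frac12(f_0'+f_1')$ is in $\cT(c,b)$. It satisfies equal opportunity, and its true positive count is at least $\frac{1-1/e}{2H}\E[pT]$.

For the lower bound, fix $b>0$ and let $c=\mu\to0$. By Theorem \ref{thm:exact} we may replace $\cT$ by $\cG$ at the cost of a factor $1+o(1)$, and the first constraint in (\ref{eq:G}) always holds. A profile that satisfies equal opportunity is now a constant $t$, and $\Gamma_x(t)\ge t$ gives $t\le b/((1-\mu)\E[1/\kappa])$. Let $w$ be the mass of a type with $\kappa(x)=\kappa_{\max}$. The profile that equals $1-e^{-\kappa_{\max}b/w}$ on this type and zero elsewhere is in $\cG(c,b)$. The price is therefore at least
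\[
(1-o(1))\,\frac{w\,(1-e^{-\kappa_{\max}b/w})}b\,\E[1/\kappa].
\]
Letting first $\mu\to0$ and then $b\to0$, this tends to $H$.
\end{proof}

\section{Proofs of Section \ref{sec:other}}\label{app:other}
\begin{proof}[Proof of Theorem \ref{thm:dependent}]
We use the potential $\psi(\ell)=\ell/(1+\ell)$, which does not depend on the measurement. Consider one measurement, and write $P,Q$ for the probabilities of a result $\omega$, omitting results for which both are zero. For $\ell>0$,
\[
\frac{\ell P+\ell^2Q}{(1+\ell)^2}-\frac{\ell PQ}{Q+\ell P}=\frac{\ell^2(P-Q)^2}{(1+\ell)^2(Q+\ell P)}\le\big(\sqrt P-\sqrt Q\big)^2,
\]
where we use the Cauchy--Schwarz inequality $(\sqrt P+\sqrt Q)^2\le(1+1/\ell)(Q+\ell P)$. Summing over $\omega$ gives
\[
\psi(\ell)-\E_{\omega\sim Q}\left[\psi\Big(\ell\,\frac{P(\omega)}{Q(\omega)}\Big)\right]\le2\Big(1-\sum_\omega\sqrt{P(\omega)Q(\omega)}\Big)\le2\bar\kappa d ,
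\]
and this also holds for $\ell=0$.

Fix a type. Let $Z_N$ be the product of the likelihood ratios of all measurements made, and let $C_0$ be the expected cost when $y=0$. We sum the last inequality over the steps of the procedure and pass to the limit, using that $\psi$ is bounded. This gives
\[
\tfrac12-\E[\psi(Z_N)|y=0]\le2\bar\kappa C_0 .
\]
We bound $\psi(\ell)\le1$ when the individual is served, and $\psi(\ell)\le(1+\ell)/4$ otherwise. The inequality in (\ref{eq:change}) does not need independence, so
\[
\E[\psi(Z_N)|y=0]\le F+\frac{(1-F)+(1-T)}4 .
\]
Together, $T\le3F+8\bar\kappa C_0$.

Set $f_1=\min\{T/8,(1-p)\bar\kappa C_0\}$ and $f_0=T/8-f_1$. Then $\E[f_1/\bar\kappa]\le b$. We also have $f_0\le pT/8+\frac38(1-p)F$ and $pf_1\le pT/8$, so $\E[f_0+pf_1]\le c$. This shows that $T/8\in\cL(c,b)$.

If $\bar\kappa$ is constant, it follows that $\E[T]\le8(c+\bar\kappa b)$. In the population from part 1 of Theorem \ref{thm:price}, this gives $T(x_2)\le16(c+\bar\kappa b)$, while serving known positives gives a true positive count of at least $\mu r/2$. The bound on the price follows.
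\end{proof}

\begin{proof}[Proof of Claim \ref{claim:uniform}]
Test each member of one group $2n$ times, and serve those whose results are all $\omega^*$. This uses $n$ tests per individual and gives that group the rate $T^*=L^{2n}c$. The capacity used is at most $\frac12(\mu T^*+c)=c$.

Now consider any feasible uniform policy, with false positive rates $F_1,F_2$. We have $n_1+n_2\le2n$ and $T_i\le L^{n_i}F_i$. The capacity constraint gives $\frac12(1-\mu)(F_1+F_2)\le c$, so $F_1F_2\le c^2/(1-\mu)^2$. Therefore
\[
T_1T_2\le\frac{L^{2n}c^2}{(1-\mu)^2}=\frac{\mu\,(T^*)^2}{(1-\mu)^2}.\qedhere
\]
\end{proof}

\end{document}
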